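# An elementary proof of the guarantees for explicit robust MPC by quasi-interpolation of a Lipschitz feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Ganguly and Chatterjee on QuIFS, their quasi-interpolation algorithm for explicit minmax model predictive control (MPC). The optimal feedback is assumed to exist, to be Lipschitz, and to be sampled on a sufficiently fine net of the feasible set. For a suitable generating function the QuIFS formula is a convex combination of nearby values, so the uniform error bound follows from the triangle inequality. No Fourier analysis, saturation error or truncation estimate is needed. Under the usual terminal conditions, with a terminal feedback that obeys the tightened control constraint, we also prove recursive feasibility and regional practical input-to-state stability directly.

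*Keywords:* model predictive control, robust control, uniform approximation, partition of unity.

## 1. Introduction

Model predictive control enforces constraints by solving an optimal control problem at every sampling instant [MRRS00]. Explicit MPC moves this work offline and stores a map from states to actions. For nonlinear systems the stored map is usually an approximation, and one has to show that its error destroys neither feasibility nor stability.

### Background

Canale, Fagiano and Milanese [CFM09] approximated MPC laws with guaranteed error by set membership methods. Hertneck et al. [HKTA18] made the controller robust to a prescribed input error and validated a learned approximation statistically. Deterministic error certificates are available for kernel interpolation [TFZ+23] and for neural networks [APF26], under hypotheses different from those used here.

The closest work, and the source of the theorem we prove, is [GC23, Theorem 4.3]. It states that a truncated quasi-interpolant can meet any preassigned uniform error, and that the resulting closed loop is practically stable. Its proof splits the error into three parts. These are controlled by three results from the book of Maz'ya and Schmidt [MS07]: an error estimate based on Poisson summation, the decay of the saturation error, and a bound on lattice tails. The later article [GGC25] relies on the same estimates.

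For feasibility and stability, [GC23] appeals to Mayne and Falugi [MF19]. Lyapunov analyses of minmax MPC are also given in [LASC06, MR26].

### Our contributions

We keep the optimal control problem, the extension formula and the quasi-interpolation formula of [GC23].

**(A)** The theorem allows us to choose the generating function. We take one with compact support whose integer translates sum to one. Two of the three error terms then vanish, and the third is bounded in one line.

**(B)** Recursive feasibility follows from one policy shift. For a compact feasible set, this already gives stability as defined in [GC23]. A finite subcover argument handles unbounded feasible sets, with an offset independent of the region. We use no ISS-Lyapunov theorem and no continuity of the costs. The only result we import is a textbook selection theorem, used to show that the feasible set is closed.

**(C)** The argument of [GC23] also applies to a generating function chosen in advance. We recover this by a Riemann sum.

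We make two readings of [GC23] explicit. First, the sample set must be a net of the feasible set, as [GC23] takes it to be. Second, the terminal feedback must satisfy the control constraint of the problem being solved. The statement is false if either is dropped (§5).

The tools are classical, and our contribution is the shorter proof they give:

- The extension formula is McShane's [McS34].
- Normalizing weights goes back at least to Shepard [She68], and the partition of unity estimate is standard for sampling series [BRS87].
- The policy shift is the usual one in MPC [MRRS00, LASC06, MF19], and the backward recursion of sets is that of [BR71].
- Passing from recurrence to boundedness by compactness is familiar from dissipative dynamical systems [Hal88]; see also [ST16].

### Organization

We set up the problem in §2 and construct the generating function in §3. The theorem is proved in §4, and §5 contains two examples. The Appendix defines the stability notion.

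### Notation

We write $\mathbb N=\{0,1,\dots\}$ and $[m;n]=\{m,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathcal S(\mathbb R^d)$ is the Schwartz space. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison functions. A subset $S$ of $X\subset\mathbb R^d$ is a *$\delta$-net* of $X$ if for every $x\in X$ there is $y\in S$ with $\|x-y\|_\infty\le\delta$.

## 2. Problem formulation

Consider the system

$$x_{t+1}=f(x_t,u_t,w_t),\qquad t\in\mathbb N, \tag{1}$$

with the following data.

- **(1-a)** The map $f:\mathbb R^d\times\mathbb R^{d_u}\times\mathbb R^p\to\mathbb R^d$ is continuous, and $f(0,0,0)=0$.
- **(1-b)** The state constraint set $\mathbb M$ is closed. The control set $\mathbb U$, the disturbance set $\mathbb W$ and the terminal set $\mathbb M_F$ are compact. Each of the four is a neighborhood of the origin.
- **(1-c)** The stage cost $c$ and the terminal cost $c_F$ take values in $[0,+\infty[$ and vanish at the origin.
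- **(1-d)** The horizon is $N\ge1$. The class $\Pi$ consists of all policies $\pi=(\pi_0,\dots,\pi_{N-1})$ with Borel entries $\pi_t:\mathbb M\to\mathbb U$.

### 2.1. The approximation-ready problem

Fix any margin $\varepsilon>0$. The approximation error is treated as an extra disturbance with values in $\mathbb V=[-\varepsilon,\varepsilon]^{d_u}$. Put

$$\Omega=\mathbb W\times\mathbb V,\qquad \tilde f\bigl(\xi,\mu,(w,v)\bigr)=f(\xi,\mu+v,w),\qquad \mathbb U_\varepsilon=\{\mu\mid \mu+\mathbb V\subset\mathbb U\}.$$

The tightened control set $\mathbb U_\varepsilon$ is a compact subset of $\mathbb U$.

A state $x$, a policy $\pi$ and a sequence $W=(\omega_0,\dots,\omega_{N-1})\in\Omega^N$ generate the states $\xi_0=x$ and $\xi_{t+1}=\tilde f(\xi_t,\pi_t(\xi_t),\omega_t)$. The policy is *feasible at $x$* if, for every $W$,

$$\xi_t\in\mathbb M\ \text{ and }\ \pi_t(\xi_t)\in\mathbb U_\varepsilon\quad\text{for } t\in[0;N-1],\qquad \xi_N\in\mathbb M_F.$$

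Let $X_N$ be the set of states that have a feasible policy. The approximation-ready problem of [GC23] is

$$V(x)=\inf_{\pi\text{ feasible at }x}\ \sup_{W\in\Omega^N}J(x,\pi,W),\qquad J(x,\pi,W)=\sum_{t=0}^{N-1}c\bigl(\xi_t,\pi_t(\xi_t)\bigr)+c_F(\xi_N). \tag{2}$$

We use its unique solvability in the following form.

**Assumption 2.1.** The set $X_N$ is nonempty. For each $x\in X_N$, the infimum in (2) is finite and attained, and all optimal policies have the same first action $\pi_0(x)=:\mu_0^*(x)$.

## 3. Quasi-interpolation with a partition of unity

Let $\psi\in\mathcal S(\mathbb R^d)$ and $h,\mathcal D,\rho>0$. The truncated quasi-interpolant of a function $u$ on $\mathbb R^d$ is

$$u^\dagger(x)=\mathcal D^{-d/2}\sum_{\substack{m\in\mathbb Z^d\\ \|x-mh\|\le\rho h}}u(mh)\,\psi\Bigl(\frac{x-mh}{h\sqrt{\mathcal D}}\Bigr). \tag{3}$$

Let $\theta(y)=\exp\bigl(-1/(d-\|y\|^2)\bigr)$ for $\|y\|<\sqrt d$, and $\theta(y)=0$ otherwise. Our generating function is

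$$\psi_\circ(y)=\frac{\theta(y)}{\sum_{m\in\mathbb Z^d}\theta(y-m)}.$$

The denominator is a locally finite sum of smooth functions, and it is even and $\mathbb Z^d$-periodic. It is positive because every point is within distance $\sqrt d/2$ of $\mathbb Z^d$. Hence $\psi_\circ$ is smooth and even, and

$$\psi_\circ\ge0,\qquad \psi_\circ(y)=0\ \text{ for }\|y\|\ge\sqrt d,\qquad \sum_{m\in\mathbb Z^d}\psi_\circ(y-m)=1\ \text{ for all } y. \tag{4}$$

This is an admissible generating function in the sense of [GC23, §3]. Being smooth with compact support, it lies in $\mathcal S(\mathbb R^d)$ and satisfies the decay condition for every exponent. Integrating the sum in (4) over the unit cube gives $\int\psi_\circ=1$. The first moments vanish by evenness, so the moment condition of order two holds.

## 4. Main result: algorithm and theory

### 4.1. Extension and approximation

Suppose that $\mu_0^*$ is Lipschitz on $X_N$ with constant $L_0>0$, and that it has been computed on a nonempty set $S\subset X_N$. Extend the samples, one component at a time, by

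$$\mu_E^*(z)=\inf_{y\in S}\bigl(\mu_0^*(y)+L_0\|z-y\|\bigr),\qquad z\in\mathbb R^d. \tag{5}$$

The *approximate feedback* $\mu_0^\dagger$ is the restriction to $X_N$ of (3) with $u=\mu_E^*$.

**Proposition 4.1.** *If $S$ is a $\delta$-net of $X_N$, then*

$$\|\mu_E^*(z)-\mu_0^*(x)\|\le L_0\sqrt{d_u}\,\bigl(\|z-x\|+2\sqrt d\,\delta\bigr)\qquad\text{for all }x\in X_N,\ z\in\mathbb R^d.$$

*Proof.* Let $g$ be a component of $\mu_0^*$. For every $y\in S$, the Lipschitz bound and the triangle inequality give

$$-L_0\|z-x\|\ \le\ g(y)+L_0\|z-y\|-g(x)\ \le\ L_0\|z-x\|+2L_0\|x-y\|.$$

Take the infimum over $y\in S$, and note that $\inf_{y\in S}\|x-y\|\le\sqrt d\,\delta$. Combining the $d_u$ components gives the factor $\sqrt{d_u}$. ∎

### 4.2. Error and stability guarantees

**Assumption 4.2.** We have $\mathbb M_F\subset\mathbb M$. There are a Borel map $\mu_F:\mathbb M_F\to\mathbb U_\varepsilon$, a number $b>0$ and functions $\alpha_1,\alpha_2\in\mathcal K_\infty$ with the following properties.

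- For $\xi\in\mathbb M_F$ and $\omega\in\Omega$, the successor $\xi^+=\tilde f(\xi,\mu_F(\xi),\omega)$ lies in $\mathbb M_F$, and
$$c(\xi,\mu_F(\xi))+c_F(\xi^+)-c_F(\xi)\le b.$$
- We have $c(\xi,\mu)\ge\alpha_1(\|\xi\|)$ on $X_N\times\mathbb U$, and $c_F(\xi)\le\alpha_2(\|\xi\|)$ on $\mathbb M_F$.

**Theorem 4.3** (cf. [GC23, Theorem 4.3]). *Let $\varepsilon>0$, and consider problem (2) with the data (1-a)–(1-d). Suppose that Assumption 2.1 holds and that $\mu_0^*$ is Lipschitz on $X_N$ with constant $L_0>0$.*

**(4.3-a)** *Given a tolerance $0<\eta\le\varepsilon$, choose*

$$\psi=\psi_\circ,\qquad \mathcal D=1,\qquad \rho=\sqrt d,\qquad 0<h\le h_0:=\frac{\eta}{3L_0\sqrt{d\,d_u}},$$

*and let $S$ be any $h_0$-net of $X_N$. Then $\mu_0^\dagger$ maps $X_N$ into $\mathbb U$, and*

$$\|\mu_0^\dagger(x)-\mu_0^*(x)\|\le\eta\qquad\text{for all }x\in X_N. \tag{6}$$

**(4.3-b)** *Suppose also that Assumption 4.2 holds, and apply $u_t=\mu_0^\dagger(x_t)$ in (1). Then $X_N$ is closed and robustly positively invariant. Every compact $K\subset X_N$ lies in a compact set $\mathcal X\subset X_N$ in which the closed loop is ISS-like stable (Definition A.1), with an offset $\varphi$ independent of $K$. If $X_N$ is bounded, one may take $\mathcal X=X_N$.*

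*Proof of (4.3-a).* Fix $x\in X_N$ and put $a_m=\psi_\circ(x/h-m)$. By (4), these weights are nonnegative, sum to one, and vanish unless $\|x-mh\|<\sqrt d\,h$. In particular, the truncation in (3) discards only zero terms. Proposition 4.1 now gives

$$\|\mu_0^\dagger(x)-\mu_0^*(x)\|\le\sum_m a_m\,\|\mu_E^*(mh)-\mu_0^*(x)\|\le L_0\sqrt{d\,d_u}\,(h+2h_0)\le\eta.$$

Thus $\mu_0^\dagger(x)-\mu_0^*(x)\in\mathbb V$. Since $\mu_0^*(x)\in\mathbb U_\varepsilon$, we get $\mu_0^\dagger(x)\in\mathbb U$. ∎

*Proof of (4.3-b).* The map $F(x,\omega)=\tilde f(x,\mu_0^*(x),\omega)$ is continuous on $X_N\times\Omega$. By (6), we have $f(x,\mu_0^\dagger(x),w)=F(x,(w,v))$ with $v=\mu_0^\dagger(x)-\mu_0^*(x)\in\mathbb V$. It therefore suffices to study the trajectories of $x_{t+1}=F(x_t,\omega_t)$ for arbitrary $\omega_t\in\Omega$.

*Step 1: the shift.* Fix $x\in X_N$, an optimal policy $\pi$ at $x$, and $\omega_0\in\Omega$. Set

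$$x^+=F(x,\omega_0),\qquad \pi^+=(\pi_1,\dots,\pi_{N-1},\mu_F),$$

where $\mu_F$ is extended by zero outside $\mathbb M_F$.

For any $W^+=(\omega_1,\dots,\omega_N)$, the policy $\pi^+$ started at $x^+$ first passes through the states $\xi_1,\dots,\xi_N$ that $\pi$ produces from $x$ under $W=(\omega_0,\dots,\omega_{N-1})$. It therefore respects the constraints and reaches $\xi_N\in\mathbb M_F$. By Assumption 4.2, its last action lies in $\mathbb U_\varepsilon$ and its last state $\xi_{N+1}$ lies in $\mathbb M_F$. So $\pi^+$ is feasible at $x^+$, and $X_N$ is invariant.

If $X_N$ is compact, Definition A.1 already holds with $\mathcal X=X_N$ and any $\varphi>\max_{X_N}\|x\|$. The rest of the proof treats general $X_N$ and produces an offset independent of the region.

Comparing the costs of the two policies gives

$$J(x^+,\pi^+,W^+)=J(x,\pi,W)-c(x,\mu_0^*(x))+\bigl[c(\xi_N,\mu_F(\xi_N))+c_F(\xi_{N+1})-c_F(\xi_N)\bigr].$$

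The bracket is at most $b$, and $J(x,\pi,W)\le V(x)$. Taking the supremum over $W^+$ yields

$$V(x^+)\le V(x)-\alpha_1(\|x\|)+b. \tag{7}$$

*Step 2: $X_N$ is closed.* We use the following fact [BS78, Proposition 7.33]. If $C$ is a compact metric space and $Z\subset\mathbb R^d\times C$ is closed, then the projection $Y$ of $Z$ to $\mathbb R^d$ is closed, and some Borel map $Y\to C$ has its graph in $Z$.

Starting from $Y_0=\mathbb M_F$, apply this successively to

$$Z_k=\{(\xi,\mu)\in\mathbb M\times\mathbb U_\varepsilon\mid \tilde f(\xi,\mu,\omega)\in Y_{k-1}\text{ for all }\omega\in\Omega\},\qquad k\in[1;N].$$

We obtain closed projections $Y_k$ and Borel maps $\kappa_k$, which we extend by zero. The policy $(\kappa_N,\dots,\kappa_1)$ is feasible at every point of $Y_N$. Conversely, backward induction on $t$ shows that every state reachable at time $t$ under a feasible policy lies in $Y_{N-t}$. Hence $X_N=Y_N$.

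*Step 3: returns to a ball.* Put $r=\alpha_1^{-1}(2b)$, and let $B$ be the compact set $\{x\in X_N\mid\|x\|\le r\}$. By (7), $V$ drops by at least $b$ at each step taken from a state of norm at least $r$. Since $0\le V<\infty$, every trajectory has $\|x_t\|<r$ for some $t\ge1$.

Enlarge $K$ so that it contains $B$. Each $x_t$ is a continuous function of the initial state and the disturbance sequence, which range over the compact product space $K\times\Omega^{\mathbb N}$. The open sets $\{\|x_t\|<r\}$, $t\ge1$, cover this space. A finite subcover gives $T$ such that every trajectory from $K$ visits $B$ at some time in $[1;T]$. Because $B\subset K$, it then keeps returning to $B$ with gaps of at most $T$.

Let $R(K)$ be the set of all states reachable from $K$ in zero or more steps. It is invariant. By the preceding paragraph it is the union of the ranges of the continuous maps $x_0,\dots,x_T$, so it is compact. The same holds for $R(B)$. Put

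$$\mathcal X=R(K),\qquad \varphi=\max\Bigl\{r,\ \max_{x\in R(B)}\|x\|\Bigr\},$$

and let $A>0$ bound the norm on $\mathcal X$.

A trajectory from $\mathcal X$ is the tail of one from $K$. It therefore visits $B$ by time $T$, and it stays in $R(B)$ from its first visit on. So $\|x_t\|>\varphi$ forces both $t<T$ and $\|x_0\|>r$. As $\|x_t\|\le A$ always, we conclude that

$$\|x_t\|\le\max\Bigl\{\frac Ar\,2^{T-t}\|x_0\|,\ \varphi\Bigr\}\qquad\text{for all }x_0\in\mathcal X,\ t\in\mathbb N.$$

Definition A.1 holds with $\beta(s,t)=(A/r)2^{T-t}s$ and any $\lambda\in\mathcal K$. For bounded $X_N$, take $K=X_N$. ∎

> **Algorithm 1: QuIFS with a partition of unity.**
>
> 1. Set $h=\varepsilon/(3L_0\sqrt{d\,d_u})$, and solve (2) on an $h$-net $S$ of $X_N$.
> 2. Extend the samples to $h\mathbb Z^d$ by (5).
> 3. At the state $x$, apply $\mu_0^\dagger(x)=\sum_m\mu_E^*(mh)\,\psi_\circ(x/h-m)$.

**Remark 4.4** (The sample set). In [GC23, §4.1.2 and Remark 4.5], the sample set is $X_N\cap h\mathbb Z^d$, and it is taken to be an $h$-net. Whenever it is one, Theorem 4.3 applies to it.

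If $X_N$ is compact and is the closure of its interior, this lattice set is an $h_0$-net for all small $h$. To see this, choose a finite $h_0/2$-net of interior points and round each of them to the lattice. For arbitrary $X_N$, one obtains an $h_0$-net by taking one point of $X_N$ from each grid cube of side $h_0$ that meets $X_N$.

### 4.3. Discussion

The proof of (4.3-b) uses no property of $\mu_0^\dagger$ other than (6). The next statement therefore extends both assertions to every generating function allowed in [GC23].

**Proposition 4.5.** *Under the hypotheses of (4.3-a), let $\psi$ be any continuous integrable function with $\int\psi=1$. There are $\mathcal D,\rho,h_1>0$ such that (6) holds for every $0<h\le h_1$ and every $h_1$-net $S$.*

*Proof.* Let $\bar u=\max_{u\in\mathbb U}\|u\|$. Let $\chi$ equal $\psi$ on the ball $\|y\|\le\ell$ and zero elsewhere, with $\ell$ so large that $|\int\chi-1|<\eta/(2\bar u)$. For $\rho=\ell\sqrt{\mathcal D}$, the weights in (3) are

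$$a_m=\mathcal D^{-d/2}\chi\bigl((x/h-m)/\sqrt{\mathcal D}\bigr).$$

Thus $\sum a_m$ and $\sum|a_m|$ are Riemann sums, over cubes of side $\mathcal D^{-1/2}$, of the Riemann integrable functions $\chi$ and $|\chi|$. We may therefore fix $\mathcal D$ so large that, for all $x$ and $h$,

$$\Bigl|\sum a_m-1\Bigr|\le\frac{\eta}{2\bar u},\qquad \sum|a_m|\le C:=1+\int|\psi|.$$

Now write

$$\mu_0^\dagger(x)-\mu_0^*(x)=\sum a_m\bigl(\mu_E^*(mh)-\mu_0^*(x)\bigr)+\Bigl(\sum a_m-1\Bigr)\mu_0^*(x).$$

By Proposition 4.1, the norm of this is at most $CL_0\sqrt{d_u}\,(\rho+2\sqrt d)\,h_1+\eta/2$. This is at most $\eta$ for small $h_1$. ∎

**Remark 4.6** (Size of the offset). Definition A.1 puts no limit on $\varphi$, but the offset from Step 3 can be estimated. Suppose that $\mathbb M_F$ contains the closed ball of radius $r=\alpha_1^{-1}(2b)$ about the origin.

Using $\mu_F$ at all $N$ stages gives $V\le\alpha_2(r)+Nb$ on $B$. By (7), a step from $B$ raises $V$ by at most $b$, and any other step lowers it. Since $\alpha_1(\|x\|)\le V(x)$, we obtain

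$$\varphi\le\alpha_1^{-1}\bigl(\alpha_2(r)+(N+1)b\bigr).$$

For fixed $N$, $\alpha_1$ and $\alpha_2$, this bound tends to zero with $b$.

**Remark 4.7** (Smaller policy classes). Assertion (4.3-a) holds for any subclass of $\Pi$, with the same proof. So does (4.3-b), provided the subclass is closed under $\pi\mapsto\pi^+$ and its feasible set is closed. Step 2 is then omitted.

## 5. Examples

The following examples show that neither of the two readings stated in §1 can be dropped.

**Example 5.1** (Lattice points need not form a net). Take $d=d_u=2$, $N=1$, $f\equiv0$, $\mathbb U=[-2,2]^2$ and $\varepsilon=1/2$. Let $\mathbb M_F$ be the closed unit disc, and let $\mathbb M=\mathbb M_F\cup\{q\}$ with $q=(2,2\sqrt2)$. Choose a continuous map $g$ that vanishes on $\mathbb M_F$ and has $g(q)=(1,-1)$. Set

$$c(\xi,\mu)=\|\xi\|^2+\|\mu-g(\xi)\|^2,\qquad c_F=0.$$

Then $X_1=\mathbb M$, and $\mu_0^*=g$ is Lipschitz on $X_1$.

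No lattice $h\mathbb Z^2$ contains $q$, so all samples on $X_1\cap h\mathbb Z^2$ are zero. The two components of (5) then coincide, and so do those of $\mu_0^\dagger$. The error at $q$ exceeds $\varepsilon$ for every choice of $\psi,h,\mathcal D,\rho$.

**Example 5.2** (The terminal feedback must lie in $\mathbb U_\varepsilon$). The wording of [GC23, Assumption 4.2] asks only that $\mu_F$ take values in $\mathbb U$. Take $N=1$, $\varepsilon=1/2$, $\mathbb M=\mathbb M_F=\mathbb U=\mathbb W=[-1,1]$, and

$$f(x,u,w)=w+\max\{x-u-\tfrac12,\,0\},\qquad c(x,u)=x^2+u^2,\qquad c_F=0.$$

The map $\mu_F\equiv1$ takes values in $\mathbb U$ and meets all the other requirements of Assumption 4.2, with $b=2$.

An action $\mu$ is feasible at $x\in\mathbb M$ exactly when $|\mu|\le1/2$ and $\mu\ge x$. Hence $X_1=[-1,1/2]$, and $\mu_0^*(x)=\max\{x,0\}$ is Lipschitz. Yet the disturbance $w=1$ sends every state out of $X_1$, whatever the control.

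## 6. Concluding remarks

For a Lipschitz optimal feedback sampled on a fine net, the QuIFS error guarantee reduces to the fact that an average of nearby values stays nearby. Under Assumption 4.2, feasibility and practical stability then follow from a policy shift and compactness. The computational burden is unchanged in kind: $L_0$ must be known, and the grid grows exponentially with the state dimension.

## References

[APF26] H. Alsmeier, M. Pfefferkorn, R. Findeisen, *Certified neural approximation of robust nonlinear model predictive control*, arXiv:2610.29559, 2026.

[BR71] D. P. Bertsekas, I. B. Rhodes, *On the minimax reachability of target sets and target tubes*, Automatica 7 (1971).

[BRS87] P. L. Butzer, S. Ries, R. L. Stens, *Approximation of continuous and discontinuous functions by generalized sampling series*, J. Approx. Theory 50 (1987).

[BS78] D. P. Bertsekas, S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press, 1978.

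[CFM09] M. Canale, L. Fagiano, M. Milanese, *Set Membership approximation theory for fast implementation of Model Predictive Control laws*, Automatica 45 (2009).

[GC23] S. Ganguly, D. Chatterjee, *Explicit feedback synthesis for nonlinear robust model predictive control driven by quasi-interpolation*, arXiv:2306.03027, 2023. Journal version: IEEE Trans. Automat. Control (2025), 4751–4758. Our references are to the arXiv text.

[GGC25] S. Ganguly, S. Gupta, D. Chatterjee, *Data-driven learning of feedback maps for explicit robust predictive control: an approximation theoretic view*, arXiv:2510.13522, 2025.

[Hal88] J. K. Hale, *Asymptotic Behavior of Dissipative Systems*, American Mathematical Society, 1988.

[HKTA18] M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer, *Learning an approximate model predictive controller with guarantees*, IEEE Control Syst. Lett. 2 (2018).

[LASC06] D. Limon, T. Alamo, F. Salas, E. F. Camacho, *Input to state stability of min–max MPC controllers for nonlinear systems with bounded uncertainties*, Automatica 42 (2006).

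[McS34] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. 40 (1934).

[MF19] D. Q. Mayne, P. Falugi, *Stabilizing conditions for model predictive control*, Internat. J. Robust Nonlinear Control 29 (2019).

[MR26] D. Mannini, J. B. Rawlings, *Stability of robust minmax control*, TWCCC Technical Report 2026-01.

[MRRS00] D. Q. Mayne, J. B. Rawlings, C. V. Rao, P. O. M. Scokaert, *Constrained model predictive control: stability and optimality*, Automatica 36 (2000).

[MS07] V. Maz'ya, G. Schmidt, *Approximate Approximations*, American Mathematical Society, 2007.

[She68] D. Shepard, *A two-dimensional interpolation function for irregularly-spaced data*, Proc. 23rd ACM National Conference, 1968.

[ST16] A. Subbaraman, A. R. Teel, *On the equivalence between global recurrence and the existence of a smooth Lyapunov function for hybrid systems*, Systems Control Lett. 88 (2016), 54–61.

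[TFZ+23] A. Tokmak, C. Fiedler, M. N. Zeilinger, S. Trimpe, J. Köhler, *Automatic nonlinear MPC approximation with closed-loop guarantees*, arXiv:2312.10199, 2023.

## Appendix: Stability notions

Consider a system $x_{t+1}=G(x_t,w_t)$ with $w_t\in\mathbb W$. A set $\mathcal X$ is *robustly positively invariant* if $G(\mathcal X\times\mathbb W)\subset\mathcal X$. The following is the stability notion used in [GC23, Theorem 4.3].

**Definition A.1.** The system is *ISS-like stable*, or *regionally practically input-to-state stable*, in a compact set $\mathcal X$ if $\mathcal X$ is robustly positively invariant and there are $\beta\in\mathcal{KL}$, $\lambda\in\mathcal K$ and an offset $\varphi>0$ such that

$$\|x_t\|\le\max\Bigl\{\beta(\|x_0\|,t),\ \lambda\Bigl(\max_{0\le k\le t}\|w_k\|\Bigr)\Bigr\}+\varphi$$

for every $x_0\in\mathcal X$, every disturbance sequence in $\mathbb W$ and every $t\in\mathbb N$.
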